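\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\title{A Short Convergence Proof for SAGA\\with Non-Uniform Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\def\norm#1{\|#1\|}
\newcommand{\E}{\mathbb{E}}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the two linear convergence bounds stated by \citet{schmidt2015} for SAGA with non-uniform sampling. Both come from one pair of scalar recursions, which involve no function values and leave no Lyapunov weights to solve for. We keep the original step-sizes and constants, weaken the hypothesis of the first bound, and improve the rate of the second. We also close a gap in the original argument, which establishes the first bound only with a larger constant.
\end{abstract}

\section{Introduction}

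Training a conditional random field~\citep{lafferty2001}, like many other learning tasks, means minimizing an average of $n$ smooth convex losses whose gradients are expensive. The SAG method~\citep{leroux2012} and its unbiased variant SAGA~\citep{defazio2014} keep one old gradient for each loss. On strongly-convex problems this memory lets them reach accuracy $\epsilon$ in $O(\log(1/\epsilon))$ iterations, each with the cost of a stochastic gradient step.

When some gradients vary much faster than others, it is natural to sample them more often. \citet[Proposition~1]{schmidt2015} give two guarantees for SAGA with such non-uniform sampling (NUS). Part~(a) gives a linear rate for any positive sampling probabilities. Part~(b) gives a rate governed by the average Lipschitz constant, provided that a second, uniform sample refreshes the memory. The two parts have separate proofs, each with its own variance lemma, Lyapunov function, and system of constraints on the constants.

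In this note we derive both parts from one lemma. We track the squared distance to the solution and the noise that the memory adds to it, and we bound every other term by a multiple of the single quantity $\langle \nabla f(w),w-w^*\rangle$. Convergence then follows whenever two explicit ratios sum to at most $3/2$. In part~(a) the ratios are $1$ and $1/2$, and in part~(b) they are at most $1/2$ and $1$. A second use of the distance recursion gives the constant stated in part~(a).

\section{Finite-Sum Problems}
\label{sec:problem}

We study the problem
\[
\min_{w\in\mathbb{R}^d} f(w)=\frac1n\sum_{i=1}^n f_i(w),
\]
where $f$ is $\mu$-strongly-convex with minimizer $w^*$, and each $f_i$ is convex with an $L_i$-Lipschitz gradient ($\mu,L_i>0$). We write $L=\max_i L_i$ and $\bar L=\frac1n\sum_i L_i$. The only outside results we need are the following textbook inequalities, valid for all $w$~\citep[Theorems~2.1.5 and~2.1.9]{nesterov2004}:
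\begin{align}
\mu\norm{w-w^*}^2&\le\langle\nabla f(w),w-w^*\rangle,\label{eq:sc}\\
\norm{\nabla f_i(w)-\nabla f_i(w^*)}^2&\le L_i\langle\nabla f_i(w)-\nabla f_i(w^*),w-w^*\rangle,\label{eq:coco}\\
\norm{\nabla f_i(w)-\nabla f_i(w^*)}^2&\le 2L_i\left[f_i(w)-f_i(w^*)-\langle\nabla f_i(w^*),w-w^*\rangle\right].\label{eq:gap}
\end{align}
The last is used only at the starting point, to put the constant of part~(b) in its original form.

\section{Related Work}

The usual analysis of SAGA, due to \citet{defazio2014}, adds a measure of the memory error to the squared distance and shows that the sum contracts. Our lemma follows this plan. Streamlined versions are given by \citet{hofmann2015}, by \citet{gorbunov2020}, who isolate the two underlying recursions, and by \citet{fareed2026}. These proofs pass through the objective gap $f(w)-f(w^*)$. Their SAGA results are for uniform sampling with step-sizes strictly below $1/(4L)$, so they do not reach part~(b) even when all $L_i$ are equal. \citet{zhu2026} give a short proof of a different kind of guarantee, holding with high probability.

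For NUS, \citet{gower2018} obtain a dependence on $\bar L$ with one sample per iteration, and \citet{qian2019} extend this to arbitrary mini-batch sampling using a stochastic Lyapunov function. Theorem~3.1 of the latter, applied with the common Lipschitz constant $L$, gives the rate of part~(a) with its constant $C_a$ multiplied by $1+n\mu/(4L)$. It does not cover the separate memory sample of part~(b). The original proof of part~(a) loses the same factor: its last display bounds $1/(\eta^2p_{\min}-\mu\eta)$ above by $1/(\eta^2p_{\min})$, where $\eta$ is the inverse step-size, and this inequality goes the wrong way.

The closest work is that of \citet{morin2020}, who allow general sampling and refresh probabilities. From them we take the use of~\eqref{eq:sc} and~\eqref{eq:coco} with a weighted Young inequality, and our Lyapunov function is a simple member of their family. An operator view of SAGA appears earlier in \citet{davis2016}. The analysis of Morin and Giselsson gives sharper rates than ours, but it carries $n+1$ auxiliary parameters through separate primal and dual contraction lemmas, and its main theorem defines the rate through an equation containing a min-max problem. Our contributions are the reduction of both parts to one explicit condition, and the final step that yields $C_a$, for which we know of no earlier proof. The table summarizes the comparison.
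\begin{center}
\begin{tabular}{lll}
Analysis & Part (a) & Part (b)\\
\hline
\citet{schmidt2015} & larger constant & separate proof\\
\citet{hofmann2015} & uniform sampling & uniform sampling, smaller step\\
\citet{qian2019} & larger constant & not covered\\
\citet{morin2020} & implicit rate and constant & implicit rate and constant\\
This note & stated rate and constant & stated constant, improved rate
\end{tabular}
\end{center}

\section{SAGA with Non-Uniform Sampling}

The method starts from a point $w^0$ and the memory $s_i^0=\nabla f_i(w^0)$. On iteration $t$ it draws a pair of indices $(j_t,r_t)$ independently of the past, where $j_t=i$ with probability $p_i>0$, and sets
\begin{align*}
w^{t+1}&=w^t-\alpha\left[\frac{\nabla f_{j_t}(w^t)-s_{j_t}^t}{np_{j_t}}+\frac1n\sum_{i=1}^n s_i^t\right],\\
s_i^{t+1}&=\begin{cases}\nabla f_i(w^t)&\text{if $i=r_t$,}\\ s_i^t&\text{if $i\ne r_t$.}\end{cases}
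\end{align*}

\subsection{Convergence Analysis}

\begin{proposition}
\label{prop:main}
Under the assumptions of Section~\ref{sec:problem}, the following hold for all $t\ge0$.

(a) Let $r_t=j_t$ and $\alpha=\frac{np_{\min}}{4L+n\mu}$, where $p_{\min}=\min_i p_i$. Then
\[
\E\norm{w^t-w^*}^2\le(1-\mu\alpha)^t\left[\norm{w^0-w^*}^2+C_a\right],
\]
where
\[
C_a=\frac{2p_{\min}}{(4L+n\mu)^2}\sum_{i=1}^n\frac1{p_i}\norm{\nabla f_i(w^0)-\nabla f_i(w^*)}^2.
\]

(b) Let $p_i=L_i/(n\bar L)$, let $r_t$ be uniform, and let $\alpha=1/(4\bar L)$. Then
\[
\E\norm{w^t-w^*}^2\le\left(1-\min\left\{\frac1{2n},\frac{\mu}{8\bar L}\right\}\right)^t\left[\norm{w^0-w^*}^2+C_b\right],
\]
where
\[
C_b=\frac{n}{2\bar L}\left[f(w^0)-f(w^*)\right].
\]
\end{proposition}

Appendix~A proves the shared lemma, and Appendices~B and~C deduce the two parts. The result contains Proposition~1 of \citet{schmidt2015}, which requires every $f_i$ to be $\mu$-strongly-convex in~(a) and has $1/(3n)$ in place of $1/(2n)$ in~(b).\footnote{The original statement omits the square on the initial distance. This is a misprint: both of its Lyapunov functions have the square, and without it the bounds fail for $t=0$, $n=1$, $f(w)=w^2/2$ and large $w^0$. The initialization of the memory is implicit in the original constants, and convexity of the $f_i$ in~(b) is assumed through the first inequality of the original Appendix~B.}

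\subsection{The Constant in Part (a)}

One might try to prove~(a) by contracting the Lyapunov function suggested by its right side. For uniform sampling this is
\[
\norm{w-w^*}^2+2\alpha^2\sum_{i}\norm{s_i-\nabla f_i(w^*)}^2 .
\]
From a state with $w=w^*$ and $\sum_i s_i=0$, one step multiplies this function by exactly $1-1/(2n)$ in expectation, which exceeds $1-\mu\alpha$ when $n\mu>4L$. So a contraction valid from every state needs a heavier weight on the memory. We avoid paying for this weight by using the contraction \emph{only to bound the noise}, and then returning to the recursion for the distance.

\section{Discussion}

The sampling scheme enters the proof only through two numbers: the smallest refresh probability and a weighted maximum of the $L_i$. In particular, the dependence between $j_t$ and $r_t$ plays no role, which is why one argument serves both parts. Like the original proposition, the result concerns SAGA with fixed probabilities. It does not apply to the adaptive SAG scheme that \citet{schmidt2015} use in their experiments.

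\appendix

\section*{Appendix A: A Lemma for Both Parts}

Let $q_i>0$ be the probability that $r_t=i$, and put
\[
q=\min_i q_i,\qquad K=\max_i\frac{q_iL_i}{q\,np_i}.
\]
We assume $4\alpha K\le1$. Center and rescale the fresh and the stored gradients as
\[
u_i^t=\frac{\nabla f_i(w^t)-\nabla f_i(w^*)}{np_i},\qquad
v_i^t=\frac{s_i^t-\nabla f_i(w^*)}{np_i},
\]
and define the distance and the noise by
\[
a_t=\E\norm{w^t-w^*}^2,\qquad
b_t=\beta\,\E\sum_i p_i\norm{v_i^t}^2,\qquad\text{where }\beta=\frac{\alpha^2}{1-2\alpha K}\le2\alpha^2.
\]

\begin{lemma}
\label{lem:main}
We have
\begin{equation}
\label{eq:dist}
a_{t+1}\le\left(1-\tfrac32\mu\alpha\right)a_t+b_t,
\end{equation}
and the term $b_t$ can be omitted if $n=1$. Further, if $0<\rho<q$ and
\begin{equation}
\label{eq:cond}
\frac{\rho}{\mu\alpha}+\frac{2\alpha qK}{q-\rho}\le\frac32,
\end{equation}
then $T_t=a_t+b_t/(q-\rho)$ satisfies $T_t\le(1-\rho)^tT_0$.
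\end{lemma}

\begin{proof}
Fix $t$ and drop it from $u_i^t$ and $v_i^t$. Let $d_t=\E\langle\nabla f(w^t),w^t-w^*\rangle$, so that $d_t\ge\mu a_t\ge0$ by~\eqref{eq:sc}. The definition of $K$, inequality~\eqref{eq:coco}, and $\nabla f(w^*)=0$ give
\begin{equation}
\label{eq:fresh}
\E\sum_i p_i\norm{u_i}^2\le\E\sum_i\frac{q_i}{q}p_i\norm{u_i}^2
\le\frac Kn\,\E\sum_i\frac{\norm{\nabla f_i(w^t)-\nabla f_i(w^*)}^2}{L_i}\le Kd_t.
\end{equation}

With $\bar v=\sum_i p_iv_i=\frac1n\sum_i s_i^t$, the search direction is $u_{j_t}-(v_{j_t}-\bar v)$, and its conditional mean is $\nabla f(w^t)$. We expand the square and apply $\norm{x-y}^2\le\norm{x}^2/\tau+\norm{y}^2/(1-\tau)$ with $\tau=2\alpha K$:
\begin{align}
a_{t+1}&=a_t-2\alpha d_t+\alpha^2\,\E\norm{u_{j_t}-(v_{j_t}-\bar v)}^2\nonumber\\
&\le a_t-2\alpha d_t+\frac{\alpha}{2K}\E\norm{u_{j_t}}^2+\beta\,\E\norm{v_{j_t}-\bar v}^2\nonumber\\
&\le a_t-\tfrac32\alpha d_t+b_t.\label{eq:a}
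\end{align}
The last line uses~\eqref{eq:fresh} and bounds a variance by a second moment. That variance is zero if $n=1$. Since $d_t\ge\mu a_t$, this proves the first claim.

The memory update replaces $v_i$ by $u_i$ with probability $q_i$, so~\eqref{eq:fresh} also gives
\begin{equation}
\label{eq:b}
b_{t+1}=\beta\,\E\sum_i p_i\left[(1-q_i)\norm{v_i}^2+q_i\norm{u_i}^2\right]\le(1-q)b_t+2\alpha^2qKd_t.
\end{equation}
Dividing~\eqref{eq:b} by $q-\rho$, adding~\eqref{eq:a}, and using~\eqref{eq:cond}, we get
\[
T_{t+1}\le a_t-\frac{\rho}{\mu}d_t+\frac{1-\rho}{q-\rho}\,b_t\le(1-\rho)T_t.\qedhere
\]
\end{proof}

\section*{Appendix B: Proof of Part (a)}

Here $q_i=p_i$, so $q=p_{\min}$ and $K=L/(nq)$. Take $\rho=\mu\alpha$. The choice of step-size says exactly that $q-\rho=4\alpha qK$. Hence $\rho<q$ and $4\alpha K<1$, and the two ratios in~\eqref{eq:cond} are $1$ and $1/2$. Lemma~\ref{lem:main} therefore applies and gives the claimed rate.

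For the constant, let $B=a_0+C_a$. We have $\beta=2\alpha^2q/(q+\rho)$ and $C_a=(2\alpha^2/q)\sum_i p_i\norm{v_i^0}^2$, so
\[
(q-\rho)T_0=(q-\rho)a_0+\frac{q^2}{q+\rho}\,C_a\le\left(q-\frac\rho2\right)B,
\]
because $q^2/(q+\rho)=q-\rho q/(q+\rho)$ and $\rho<q$. Substituting $b_t=(q-\rho)(T_t-a_t)$ into~\eqref{eq:dist} now gives
\[
a_{t+1}\le\left(1-q-\frac\rho2\right)a_t+\left(q-\frac\rho2\right)(1-\rho)^tB.
\]
If $n\ge2$ then $\rho<q\le1/2$, so the coefficients $1-q-\rho/2$ and $q-\rho/2$ are positive. They sum to $1-\rho$, and $a_t\le(1-\rho)^tB$ follows by induction from $a_0\le B$. If $n=1$, the bound follows directly from~\eqref{eq:dist} with $b_t$ omitted.\qed

\section*{Appendix C: Proof of Part (b)}

Here $q_i=q=1/n$, so $K=\bar L$, $4\alpha K=1$, and $\beta=2\alpha^2$. Take $\rho=\frac12\min\{q,\mu\alpha\}=\min\{1/(2n),\mu/(8\bar L)\}$. Then $q-\rho\ge q/2$, so the two ratios in~\eqref{eq:cond} are at most $1/2$ and $1$. Lemma~\ref{lem:main} gives $a_t\le T_t\le(1-\rho)^t(a_0+2nb_0)$. Finally, by~\eqref{eq:gap} and $\nabla f(w^*)=0$,
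\[
2nb_0=\alpha\sum_i\frac{\norm{\nabla f_i(w^0)-\nabla f_i(w^*)}^2}{L_i}\le2n\alpha\left[f(w^0)-f(w^*)\right]=C_b,
\]
which completes the proof.\qed

\end{document}
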